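# A BISECTION METHOD FOR P-MATRIX COMPLEMENTARITY PROBLEMS WITH SEPARABLE MONOTONE NON-LIPSCHITZIAN TERMS, AND A POLYNOMIAL ALGORITHM FOR ARRIVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem for $F(x)=Mx+f(x)+q$, where $M$ is an $n\times n$ $P$-matrix and each $f_j$ is a continuous nondecreasing function of $x_j$ alone. No Lipschitz or Hölder condition is imposed. We give a bisection method that finds the solution to accuracy $\epsilon$ from at most $nL+1$ evaluations of $F$ and $nL+1$ linear complementarity problems with $P$-matrices of order at most $n^2L$. Here $L$ is logarithmic in $1/\epsilon$ and in a condition number of $(M,q)$, and does not depend on $f$. For fixed rational $p\in(0,1)$, it follows that approximating the solution for $f(x)=Bx^p$, with $B$ positive diagonal and $M$ a $P_0$-matrix, is equivalent to the $P$-matrix linear problem under reductions polynomial in the input and output lengths. The method applies to all additively separable piecewise linear equations whose Jacobian determinants are positive. Under strict column diagonal dominance, its subproblems can be solved in polynomial time. This yields polynomial algorithms for approximate fixed points of additively separable $\ell_1$-nonexpansive maps of the cube, and for the ARRIVAL problem on arbitrary switch graphs.

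**Key words.** complementarity problems, non-Lipschitzian functions, $P$-matrix, separable equations, bisection, polynomial complexity, ARRIVAL

**AMS subject classifications.** 90C33, 65H10, 90C60, 68Q25

## 1. Introduction

Let $M$ be an $n\times n$ matrix and let $q\in\Re^n$. Let $f_1,\dots,f_n:\Re_+\to\Re$ be continuous and nondecreasing, normalized so that $f_j(0)=0$. Put

$$F(x)=Mx+f(x)+q,\qquad f(x)=[f_1(x_1),\dots,f_n(x_n)]^T.$$

The nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

The case $f=0$ is the linear complementarity problem (LCP). Our question is whether the nonlinear term makes (1.1) substantially harder than the LCP when nothing is known about its smoothness. The following two problems are instances of this question.

*Example 1.* [1, 26] Discretizing the free boundary problem $-\Delta u+\lambda u^p=0$, $u\ge0$, with $p\in(0,1)$, gives (1.1) with $f(x)=Bx^p$. Here $B$ is a diagonal matrix with positive diagonal entries $B_j$, and the power is taken componentwise. The slope of $f_j$ is unbounded at the origin.

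*Example 2.* [9] Each vertex $j$ of a directed graph has two successors $\sigma_0(j)$ and $\sigma_1(j)$. A train starts at a given origin. On successive visits to $j$, it leaves for $\sigma_0(j),\sigma_1(j),\sigma_0(j),\dots$ in turn. The problem ARRIVAL is to decide whether the train ever reaches a given destination. The journey may be exponentially long. If it is finite, the visit counts satisfy

$$x_i=b_i+\sum_{j:\,\sigma_0(j)=i}\lceil x_j/2\rceil+\sum_{j:\,\sigma_1(j)=i}\lfloor x_j/2\rfloor ,$$

where $b$ is the indicator vector of the origin and $j$ ranges over the vertices other than the destination. As in Example 1, monotone functions of single variables are coupled linearly.

Sandberg and Willson [24] identified the $P_0$-property as the condition for unique solvability of equations with strictly increasing, surjective, separable nonlinearities. Chen [4] treated equations with the nonlinearity of Example 1 by a change of variables. Alefeld and Chen [1] gave a linearly convergent projection method for a regularization of (1.1) when $M$ is an $H$-matrix with positive diagonal. Zhou, Caccetta, and Teo [26] proved that the problem with $f(x)=Bx^p$ is uniquely solvable for every $P_0$-matrix. They also designed a smoothing Newton method with global and local superlinear convergence. Their analysis gives no bound on the total number of iterations. For $p=0.2$, their reported count rises from 462 to 1158 when the mesh width is halved [26, Table 4.2].

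One can replace each $f_j$ by a piecewise linear interpolant. Piecewise linear problems of this kind, and the related generalized LCPs, are known to reduce to LCPs [2, 18, 20, 25]. However, the order of the resulting LCP grows with the number of pieces, which is exponential in the number of digits required. For convex separable minimization, this difficulty is addressed by the methods of Hochbaum and Shanthikumar [17] and Chubanov [6]. A problem with a $P$-matrix need not come from convex minimization, or even from a monotone operator.

A similar gap occurs for fixed points of contractions. Nested bisection needs a number of evaluations exponential in $n$ [12]. The methods of [5, 16] use polynomially many evaluations, but are not known to run in polynomial time. ARRIVAL reduces to an $\ell_1$-contraction problem [15]. Dohrau et al. [9] placed it in NP $\cap$ coNP and left its polynomial solvability open. The best earlier bound known to us for general graphs is $2^{O(\sqrt n\log n)}$ [13].

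Recall that $M$ is a $P$-matrix if all its principal minors are positive, and a $P_0$-matrix if they are nonnegative. An LCP with a $P$-matrix, called a *P-LCP*, has exactly one solution [8]. For a $P$-matrix, the constant of Mathias and Pang [21],

$$c(M)=\min_{\|x\|_\infty=1}\ \max_i\ x_i[Mx]_i ,$$

satisfies $0<c(M)\le\|M\|_\infty$.

We show that the nonlinear term costs only a polynomial factor. In section 2 we express (1.1) as a separable piecewise linear equation with $2^L$ pieces in each variable. In section 3 we solve every such equation with positive Jacobian determinants exactly, using at most $nL+1$ P-LCPs of order at most $n^2L$. This gives the reduction for (1.1) with a $P$-matrix (Theorem 3.2) and the equivalence for the problem of [26] (Theorem 3.3). In section 4 we solve the subproblems in polynomial time under strict column diagonal dominance. The consequences include a polynomial algorithm for ARRIVAL (Corollary 4.3). We do not obtain a polynomial algorithm for the general P-LCP; see [10] for recent bounds that depend on a condition measure of the matrix.

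Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. The unit vectors are $e_1,\dots,e_n$, their sum is $e$, and $s_+=\max\{s,0\}$. We write $[v_1,\dots,v_n]$ for the matrix with columns $v_j$. Polynomial time refers to the bit model with rational input. We call $f$ *efficiently computable* if $f_j(s)$ can be found to within $\eta$, for rational $s\ge0$ and $\eta>0$, in time polynomial in the lengths of $s$, $\eta$, and the input.

## 2. Some equivalent formulations

We begin with two estimates for NCP($F$), neither of which depends on $f$.

**PROPOSITION 2.1.** *Let $M$ be a $P$-matrix. Then NCP($F$) has a unique solution $x(q)$ for every $q$, and*

$$\|x(q)-x(\bar q)\|\le\frac{\|q-\bar q\|}{c(M)},\qquad \|x(q)\|\le\frac{\|q\|}{c(M)} .$$

*Proof.* Since the $f_j$ are nondecreasing, $F$ is a continuous uniform $P$-function on $\Re^n_+$. Such a function has a unique complementary solution [11, Proposition 3.5.10].

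Let $d=x(q)-x(\bar q)$. Complementarity and the monotonicity of $f_i$ give $d_i[Md+q-\bar q]_i\le0$ for every $i$. Hence $c(M)\|d\|^2\le\|d\|\,\|q-\bar q\|$. The second estimate follows from $x(0)=0$. $\square$

**LEMMA 2.1.** *If $M$ is an integer $P$-matrix with entries of modulus at most $a$, then $c(M)\ge((n+1)!\,a^n)^{-2}$.*

*Proof.* Let $x$ attain $c(M)=\theta^2$, and put $y=Mx$. We may assume $0<\theta<1$. Whenever $x_iy_i>0$, one of $x_i,y_i$ has modulus at most $\theta$; replace it by zero. The resulting vectors satisfy

$$x_i'y_i'\le0,\qquad \|x'\|=1,\qquad \|Mx'-y'\|\le(n+1)a\theta .$$

Put $v=x'-y'$. Then $\|v\|\ge1$, and $x'=Dv$ for a diagonal matrix $D$ with entries in $[0,1]$. Thus $Mx'-y'=(MD+I-D)v$.

The determinant of $MD+I-D$ is a convex combination of the principal minors of $M$, including the empty one. It is therefore at least one. The entries of this matrix have modulus at most $a$, so Cramer's rule bounds the norm of its inverse by $n!\,a^{n-1}$. Hence $1\le(n+1)!\,a^n\theta$. $\square$

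After clearing denominators, Lemma 2.1 gives a lower bound for $c(M)$ of polynomial length for every rational $P$-matrix.

We now define the equations to which our method applies. Fix an integer $L\ge1$ and put $N=2^L$. A *table* is a family of vectors

$$\Phi_j(k)\in\Re^n,\qquad j=1,\dots,n,\quad k=0,1,\dots,N.$$

Its entries are not stored; they are evaluated on request. The *increments of column $j$* are the vectors $\Phi_j(k)-\Phi_j(k-1)$, $1\le k\le N$. Let $K_j$ be their convex hull.

We call the table *oriented* if $\det[v_1,\dots,v_n]>0$ whenever each $v_j$ is an increment of column $j$. This is the column $\mathcal W$-property of [25], with a fixed sign. By multilinearity, an oriented table satisfies

$$\det[v_1,\dots,v_n]>0\qquad\text{for all } v_1\in K_1,\dots,v_n\in K_n. \tag{2.1}$$

A *mesh* $S=(S_1,\dots,S_n)$ consists of sets of integer nodes

$$S_j=\{0=\tau_{j0}<\tau_{j1}<\dots<\tau_{j,m_j+1}=N\}.$$

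Its size is $m(S)=\sum_jm_j$. The *cells* of $S_j$ are the intervals $[\tau_{jl},\tau_{j,l+1})$, $0\le l\le m_j$, with the first extended to $-\infty$ and the last to $+\infty$. They partition $\Re$. The *width* of the $l$th cell is $\tau_{j,l+1}-\tau_{jl}$, whether or not it has been extended.

On the $l$th cell, let $\Phi_j^S$ be the affine function that agrees with the table at $\tau_{jl}$ and $\tau_{j,l+1}$. Denote its slope by $c_{jl}\in\Re^n$, and define

$$\Phi^S(z)=\sum_{j=1}^n\Phi_j^S(z_j),\qquad z\in\Re^n.$$

Each $\Phi_j^S$ is continuous, and each $c_{jl}$ is an average of increments. Therefore

$$\Phi_j^S(s)-\Phi_j^S(t)\in(s-t)K_j\qquad\text{for all } s,t\in\Re. \tag{2.2}$$

Let $T$ be the *full mesh*, with $T_j=\{0,1,\dots,N\}$ for every $j$. The problem to be solved is

$$\Phi^T(z)=0. \tag{2.3}$$

The next proposition is of the same type as the reductions in [2, 18, 20, 25]. We prove the form that we need.

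**PROPOSITION 2.2.** *For an oriented table and any mesh $S$, the equation $\Phi^S(z)=0$ has exactly one solution. It is equivalent to a P-LCP of order $m(S)$. For a rational table, this P-LCP can be formed in polynomial time from $S$ and the entries at its nodes.*

*Proof.* Put $u_{j0}=z_j$, and $u_{jl}=(z_j-\tau_{jl})_+$ for $1\le l\le m_j$. Let $u$ collect the $u_{jl}$ with $l\ge1$. Then

$$\Phi^S(z)=\Phi^S(0)+C_0z+Du,$$

where $C_0=[c_{10},\dots,c_{n0}]$ and column $(j,l)$ of $D$ is $c_{jl}-c_{j,l-1}$.

Write $\delta_{jl}=\tau_{jl}-\tau_{j,l-1}$. The definition of $u$ is equivalent to the recursion $u_{jl}=(u_{j,l-1}-\delta_{jl})_+$, and hence to

$$u_{jl}\ge0,\qquad w_{jl}:=u_{jl}-u_{j,l-1}+\delta_{jl}\ge0,\qquad u_{jl}w_{jl}=0 .$$

In matrix form, $w=Hu-Ez+\delta$. Here $H$ is lower bidiagonal with unit diagonal, and $E$ places $z_j$ in row $(j,1)$ when $m_j\ge1$. By (2.1), $C_0$ is nonsingular. Eliminating $z=-C_0^{-1}(\Phi^S(0)+Du)$ gives an LCP in $u$ with matrix

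$$A=H+EC_0^{-1}D .$$

Let $J$ be a set of pairs $(j,l)$ with $l\ge1$. We have $\det H_{JJ}=1$. Taking the two Schur complements in

$$\begin{pmatrix}C_0&D_{\cdot J}\\-E_{J\cdot}&H_{JJ}\end{pmatrix}$$

gives

$$\det C_0\,\det A_{JJ}=\det\left(C_0+D_{\cdot J}H_{JJ}^{-1}E_{J\cdot}\right). \tag{2.4}$$

Let $l_j\ge0$ be the largest integer such that $(j,1),\dots,(j,l_j)$ all belong to $J$. The vector $H_{JJ}^{-1}E_{J\cdot}z$ solves $u_{jl}=u_{j,l-1}$ for $(j,l)\in J$, with $u_{j0}=z_j$ and all other entries outside $J$ equal to zero. Its $(j,l)$ entry is thus $z_j$ for $l\le l_j$, and zero otherwise.

Column $j$ of the matrix on the right of (2.4) therefore telescopes to $c_{jl_j}$. By (2.1),

$$\det A_{JJ}=\frac{\det[c_{1l_1},\dots,c_{nl_n}]}{\det C_0}>0 .$$

So $A$ is a $P$-matrix, and the solution exists and is unique. When $m(S)=0$, the equation is a nonsingular linear system. $\square$

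We next construct a table for NCP($F$) from its normal map. Let $M$ be a $P$-matrix, let $0<c\le c(M)$, and let $\epsilon>0$. Set

$$h=\frac{c\epsilon}{3\|M\|},\qquad L=\left\lceil\log_2\left(2+\frac{3\|M\|\,\|q\|}{c^2\epsilon}\right)\right\rceil,\qquad N=2^L,\qquad \eta=\frac{ch}{2N}. \tag{2.5}$$

Put $\tilde f_j(0)=0$. For $1\le l\le N-1$, let $\tilde f_j(lh)$ be $2l\eta$ plus an approximation of $f_j(lh)$ with error at most $\eta$. These values are nondecreasing in $l$, and they differ from $f_j(lh)$ by at most $ch$. Define

$$\Phi_j(k)=s_+Me_j+\big(\tilde f_j(s_+)+q_j+s-s_+\big)e_j,\qquad s=h(k-1). \tag{2.6}$$

**PROPOSITION 2.3.** *The table (2.6) is oriented. If $z^*$ solves (2.3) for this table, then $x=h(z^*-e)_+$ satisfies $\|x-x(q)\|\le\epsilon$.*

*Proof.* Every increment of column $j$ has the form

$$\alpha_jMe_j+\beta_je_j,\qquad \alpha_j,\beta_j\ge0,\quad \alpha_j+\beta_j>0. \tag{2.7}$$

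A matrix with such columns has determinant

$$\sum_{J\subseteq\{1,\dots,n\}}\det M_{JJ}\prod_{j\in J}\alpha_j\prod_{j\notin J}\beta_j>0 .$$

So the table is oriented.

Extend $\tilde f_j$ to $\Re_+$ by linear interpolation, continuing its last piece. Put $\tilde F(x)=Mx+\tilde f(x)+q$. With $s=h(z^*-e)$, equation (2.3) reads $\tilde F(s_+)+s-s_+=0$. Thus $x=s_+$ solves NCP($\tilde F$), and Proposition 2.1 gives $\|x\|\le\|q\|/c\le(N-1)h$.

By the intermediate value theorem, the linear interpolant of the exact values $f_j(lh)$, evaluated at $x_j$, equals $f_j(\bar x_j)$ for some $\bar x_j\ge0$ with $|\bar x_j-x_j|\le h$. We take $\bar x_j=0$ when $x_j=0$. Then $\|\tilde f(x)-f(\bar x)\|\le ch$.

Define $\bar q=\tilde F(x)-M\bar x-f(\bar x)$. We have $\tilde F(x)\ge0$, and $\tilde F_j(x)>0$ implies $\bar x_j=0$. Hence $\bar x=x(\bar q)$. Moreover, $\|\bar q-q\|\le(\|M\|+c)h$. Proposition 2.1 now yields

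$$\|x-x(q)\|\le h+\frac{(\|M\|+c)h}{c}\le\frac{3\|M\|h}{c}=\epsilon.\qquad\square$$

## 3. A bisection algorithm

Applied directly to (2.3), Proposition 2.2 gives an LCP of order $n(2^L-1)$. The following algorithm solves the same equation using only small meshes.

**ALGORITHM 3.1.**

**Step 0.** Set $S_j^0=\{0,N\}$ and evaluate $\Phi_j(0)$ and $\Phi_j(N)$ for $j=1,\dots,n$. Set $k=0$.

**Step 1.** Compute the solution $z^k$ of $\Phi^{S^k}(z)=0$.

**Step 2.** For each $j$, find the cell of $S_j^k$ that contains $z_j^k$. If all these cells have width one, return $z^k$.

**Step 3.** For each $j$ whose cell has width greater than one, insert the midpoint of the two nodes of that cell, and evaluate $\Phi_j$ there. Keep all earlier nodes. Call the new mesh $S^{k+1}$.

**Step 4.** Increase $k$ by one and return to Step 1.

*Remark 1.* (a) All widths are powers of two, so the new nodes are integers. We call the evaluation of at most one entry in each column a *round*. Step 0 uses two rounds, and Step 3 uses one.

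(b) The algorithm maintains no bracket for the solution, and its error need not decrease from one iteration to the next. We shall show that at least one cell bisected in Step 3 contains the corresponding coordinate of the solution. The algorithm does not know which cell this is. Counting progress in this way resembles Clarkson's argument for linear programming [7], in which each batch of added constraints contains a member of an unknown basis.

From now on, $z^*$ denotes the solution of (2.3). The analysis rests on the following lemma.

**LEMMA 3.1.** *Let the table be oriented, let $S$ be a mesh, and let $\Phi^S(z)=0$. If $z\ne z^*$, then there is an index $j$ such that $z_j$ and $z_j^*$ lie in the same cell of $S_j$, and this cell has width greater than one.*

*Proof.* Suppose that there is no such index. We claim that

$$\Phi_j^S(z_j)-\Phi_j^T(z_j^*)\in(z_j-z_j^*)K_j\qquad\text{for every } j. \tag{3.1}$$

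If $z_j$ and $z_j^*$ lie in the same cell, that cell has width one. It is then also a cell of the full mesh, and $\Phi_j^S=\Phi_j^T$ on it. So (3.1) follows from (2.2).

If they lie in different cells, the closed interval between them contains a node $\tau\in S_j$. Both interpolants equal $\Phi_j(\tau)$ at this node. Applying (2.2) to each of them gives

$$\Phi_j^S(z_j)-\Phi_j^T(z_j^*)\in(z_j-\tau)K_j+(\tau-z_j^*)K_j .$$

The two coefficients are both nonnegative or both nonpositive, and $K_j$ is convex. The set on the right is therefore $(z_j-z_j^*)K_j$. This proves (3.1).

Summing (3.1) over $j$, we obtain vectors $v_j\in K_j$ such that

$$0=\Phi^S(z)-\Phi^T(z^*)=[v_1,\dots,v_n](z-z^*).$$

By (2.1), $z=z^*$, which is a contradiction. $\square$

**THEOREM 3.1.** *For every oriented table, Algorithm 3.1 stops with $k\le nL$ and returns the exact solution of (2.3). It uses at most $nL+2$ rounds and solves at most $nL+1$ P-LCPs, each of order at most $n^2L$.*

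*If the entries are rational with length at most $\ell$, then the lengths of these LCPs, and all work other than evaluating entries and solving LCPs, are polynomial in $n$, $L$, and $\ell$.*

*Proof.* If the algorithm stops at $z^k$, then $\Phi^T(z^k)=\Phi^{S^k}(z^k)=0$, because all the cells involved have width one. Hence $z^k=z^*$.

Let $\omega_j^k$ be the width of the cell of $S_j^k$ containing $z_j^*$, and put

$$\pi_k=\sum_{j=1}^n\log_2\omega_j^k .$$

Then $\pi_0=nL$ and $\pi_k\ge0$. No $\omega_j^k$ increases with $k$.

Consider an iteration at which the algorithm does not stop. If $z^k\ne z^*$, Lemma 3.1 shows that Step 3 bisects the cell of $z_j^*$ for some $j$. If $z^k=z^*$, the same holds because the test in Step 2 failed. In both cases $\pi_{k+1}\le\pi_k-1$. So Step 3 is executed at most $nL$ times, and $m(S^k)\le nk\le n^2L$.

By Proposition 2.2, each Step 1 is a P-LCP of order $m(S^k)$. Its data are formed from integer nodes and table entries only, so their lengths do not accumulate over the iterations. $\square$

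We now return to the complementarity problem.

**THEOREM 3.2.** *Let $M$ be a $P$-matrix, let $0<c\le c(M)$ be given, and let $L$ and $\eta$ be as in (2.5). For arbitrary continuous nondecreasing $f_j$, a vector within $\epsilon$ of the solution of NCP($F$) can be found from*

*(i) at most $nL+1$ evaluations of $F$, each at a point of $\Re^n_+$ and with error at most $\eta$, and*

*(ii) at most $nL+1$ P-LCPs of order at most $n^2L$.*

*If $M$, $q$, and $\epsilon$ are rational and $f$ is efficiently computable, this gives a polynomial-time Turing reduction to the P-LCP, and $c$ need not be supplied.*

*Proof.* Apply Algorithm 3.1 to the table (2.6). Since $M$ and $q$ are known, one evaluation of $F$ gives one value of each $f_j$, at independently chosen arguments. It therefore carries out a full round. The entries $\Phi_j(0)$ require no evaluation. Each entry is recorded only once, so the inexact values belong to a single table of the form (2.6).

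The first assertion now follows from Theorem 3.1 and Proposition 2.3. For the second, take $c$ from Lemma 2.1. Then $L$ and the lengths of $h$ and $\eta$ are polynomial. $\square$

This determines the complexity of the problem of [26] relative to the P-LCP.

**THEOREM 3.3.** *Fix a rational $p\in(0,1)$. Consider NCP($F$) for $F(x)=Mx+Bx^p+q$ with rational data, where $M$ is a $P_0$-matrix and $B$ is positive diagonal. Let $x^*$ be its solution and let $0<\epsilon\le1$.*

*(i) With an oracle for the P-LCP, $x^*$ can be approximated within $\epsilon$ in time polynomial in the input length, $\log(1/\epsilon)$, and $\log(2+\|x^*\|)$.*

*(ii) Conversely, every rational P-LCP can be solved exactly in polynomial time from one such approximation, for an instance in which all three quantities are polynomially bounded.*

*Proof.* The solution exists and is unique by [26, Proposition 2.3].

(i) For $R\ge1$, put $\mu=p\min_jB_j/R$ and

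$$f_j^R(s)=B_j\min\{s,R\}^p-\mu\min\{s,R\}.$$

This function is nondecreasing, since $pB_js^{p-1}\ge\mu$ on $(0,R]$. The matrix $M+\mu I$ is a $P$-matrix. The function

$$F^R(x)=(M+\mu I)x+f^R(x)+q$$

agrees with $F$ on $[0,R]^n$.

Apply Theorem 3.2 to $F^R$ for $R=2,4,8,\dots$, and stop when the output has norm at most $R-1$. At that point the exact solution of NCP($F^R$) lies in $[0,R]^n$, and so equals $x^*$. Once $R\ge\|x^*\|+2$, the vector $x^*$ solves NCP($F^R$) and the test succeeds. The time bound follows.

(ii) Let $(M,q)$ be an integer P-LCP with solution $\hat x$, and let $a$ bound the moduli of the entries of $M$. The coordinates of $\hat x$ have denominators at most $\Delta=n!\,a^n$.

Take $c$ from Lemma 2.1 and put $B=\beta I$. Then $\|x^*\|\le\|q\|/c$, and $x^*$ solves the LCP with matrix $M$ and vector $q+\beta(x^*)^p$. By Proposition 2.1,

$$\|x^*-\hat x\|\le\frac{\beta}{c}\left(1+\frac{\|q\|}{c}\right).$$

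Choose $\beta$ so that this bound equals $1/(8\Delta^2)$, and take $\epsilon=1/(8\Delta^2)$. Continued fractions then recover $\hat x$ from the approximation. $\square$

The term $\log(2+\|x^*\|)$ is needed merely to write the answer. For example, $F_1(x)=x_1^p-2$ and $F_j(x)=x_j^p-x_{j-1}$ for $j\ge2$ give $x_n^*=2^{p^{-n}}$.

Theorem 3.1 also covers smooth separable systems whose individual terms are not monotone.

**COROLLARY 3.1.** *Let $\Psi(x)=\sum_j\Psi_j(x_j)$ be a continuously differentiable map from $[0,1]^n$ to $\Re^n$ with a zero $x^*$. Suppose that $\det\Psi'>0$, $\|\Psi'\|\le\Lambda$, and $\|(\Psi')^{-1}\|\le\Lambda'$ on the cube. Then Algorithm 3.1, applied to $\Phi_j(k)=\Psi_j(k/N)$, uses at most $nL+2$ rounds, and its output satisfies*

$$\|z^*/N-x^*\|\le\Lambda\Lambda'\,2^{-L}.$$

*Proof.* Let $\nu_1,\dots,\nu_n$ be probability measures on $[0,1]$ with product $\nu$. Let $C$ have columns $\int\Psi_j'\,d\nu_j$. By multilinearity,

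$$\det C=\int\det\Psi'\,d\nu>0,\qquad \operatorname{adj}C=\int\operatorname{adj}\Psi'\,d\nu .$$

So the table is oriented. Also, $C^{-1}$ is a weighted average of the matrices $(\Psi')^{-1}$, which gives $\|C^{-1}\|\le\Lambda'$.

By (2.2), $\Phi^T(Nx^*)=C(x^*-z^*/N)$ for one such matrix $C$. By separability, $\Phi^T(Nx^*)$ is a convex combination of the values of $\Psi$ at the vertices of a grid cube containing $x^*$. Its norm is therefore at most $\Lambda/N$. $\square$

For general oriented tables, the number of rounds is optimal up to a factor tending to one as $L/\log(n+1)\to\infty$.

**PROPOSITION 3.1.** *Suppose that $r=L-2-\lceil\log_2(nL)\rceil\ge1$. No deterministic method solves (2.3) for every oriented table in $nr$ rounds.*

*Proof.* Consider the system

$$\varphi_1(z_1)=N/2,\qquad \varphi_j(z_j)=\psi_{j-1}(z_{j-1}),\quad j=2,\dots,n,$$

where each $\varphi_j$ is strictly increasing, with $\varphi_j(0)=0$ and $\varphi_j(N)=N$. Its increment matrices are triangular with positive diagonal. Its table is therefore oriented for every choice of the $\psi_j$.

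Divide the $nr$ rounds into $n$ phases of $r$ rounds, and answer the queries as follows. Before phase $j$, answer $\varphi_j(k)=k$. Until the end of phase $j$, answer $\psi_j(k)=0$.

At the start of phase $j$, the queried arguments of column $j$ divide $[0,N]$ into at most $nL$ gaps. Choose a gap of length at least $N/(nL)\ge2^{r+2}$, and let $y_j$ be its midpoint. In particular, $y_1=N/2$. During the phase, maintain an unqueried gap $(a,b)$ with $\varphi_j(a)<y_j<\varphi_j(b)$. If a query falls inside the gap, choose its value below or above $y_j$ so that the longer part remains. Choose all answers consistently with strict monotonicity.

At the end of the phase, the gap has length at least four. Select an integer $k_j$ in it and set $\varphi_j(k_j)=y_j$. Complete $\varphi_j$ to a strictly increasing function. If $j<n$, put $\psi_j(k_j)=y_{j+1}$, a value that is determined at this moment, and put $\psi_j=0$ at the other integers.

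The solution is $(k_1,\dots,k_n)$. After the last round, at least three choices of $k_n$ are consistent with all the answers. $\square$

## 4. Polynomially solvable problems

Call a matrix $C$ *dominant* if

$$C_{jj}>\sum_{i\ne j}|C_{ij}|\qquad\text{for every } j.$$

Call a table dominant if every matrix formed from one increment of each column is dominant. The condition passes to the convex hulls $K_j$. By Gershgorin's theorem, a dominant matrix has positive determinant, so a dominant table is oriented.

For these tables, Step 1 can be carried out directly. We use Katzenelson's path-following method [19], which is monotone in the situation familiar from LCPs with $M$-matrices [3, 23]. Positive off-diagonal entries are removed by a doubling construction like that of Gremban [14].

**LEMMA 4.1.** *For a dominant table, $\Phi^S(z)=0$ can be solved in $O(n^3+n^2m(S))$ arithmetic operations. For rational data, all intermediate numbers have polynomial length.*

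*Proof.* Suppose first that every increment of column $j$ has nonpositive entries outside position $j$. Every slope matrix $C=[c_{1l_1},\dots,c_{nl_n}]$ is then a nonsingular $M$-matrix, so $C^{-1}\ge0$.

Put $\theta=\|\Phi^S(0)\|$ and start at $\bar z=-\theta C_0^{-1}e\le0$. Every coordinate of $\bar z$ lies in its first cell. Thus $\Phi^S(\bar z)=\Phi^S(0)-\theta e\le0$.

Given $z$ with $\Phi^S(z)\le0$, let $C$ be the slope matrix of the cells containing its coordinates. Put

$$d=-C^{-1}\Phi^S(z)\ge0 .$$

Let $\lambda\le1$ be the largest number for which every $z_j+\lambda d_j$ lies in the closure of the cell of $z_j$. The cells are open on the right, so $\lambda>0$. Moreover,

$$\Phi^S(z+\lambda d)=(1-\lambda)\Phi^S(z)\le0 .$$

Replace $z$ by $z+\lambda d$. If $\lambda=1$, we have the solution. Otherwise some coordinate enters its next cell. No coordinate decreases, so there are at most $m(S)+1$ steps. Each change of cell alters one column of $C$, and $C^{-1}$ can be updated in $O(n^2)$ operations. This gives the operation count.

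To bound the lengths, note that each new point $z$, together with a scalar $\sigma$, satisfies $\Phi^S(z)=\sigma\Phi^S(\bar z)$. On the cells just traversed, this equation is affine. In addition, either $\sigma=0$, or $z_j$ is a node for some $j$ with $d_j>0$. These equations form a nonsingular linear system for $(z,\sigma)$. Its coefficients have polynomial length independently of the earlier steps, and hence so does its solution.

Now allow arbitrary signs. Write $c_{jl}=c_{jl}^-+c_{jl}^+$, where $c_{jl}^+$ contains the positive entries outside position $j$ and is zero elsewhere. Let $U_j$ and $V_j$ be the continuous piecewise linear functions with slopes $c_{jl}^-$ and $c_{jl}^+$, and with $U_j(0)=\Phi_j(0)$ and $V_j(0)=0$. Put $U(z)=\sum_jU_j(z_j)$ and $V(z)=\sum_jV_j(z_j)$, so that $\Phi^S=U+V$. Define

$$\Theta(z,y)=\begin{pmatrix}U(z)+V(Ne-y)\\-V(z)-U(Ne-y)\end{pmatrix}.$$

This is a separable piecewise linear map in $2n$ variables, on a mesh of size $2m(S)$. Its slopes in $z_j$ are $(c_{jl}^-,-c_{jl}^+)$, and its slopes in $y_j$ are $(-c_{jl}^+,c_{jl}^-)$. Its slope matrices are thus dominant, with nonpositive off-diagonal entries.

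The first part of the proof finds a zero of $\Theta$, and this zero is unique by Proposition 2.2. If $\Phi^S(z)=0$, then $\Theta(z,Ne-z)=0$. The first block of the computed zero is therefore the required solution. $\square$

Combining Lemma 4.1 with Theorem 3.1 gives the following result.

**THEOREM 4.1.** *For a dominant table with $2^L$ pieces in each variable, (2.3) can be solved exactly with at most $nL+2$ rounds and $O(n^5L^2)$ arithmetic operations. If the entries are rational and computable in polynomial time, the algorithm runs in polynomial time.*

The operation count does not depend on the entries or on the margin of dominance. We give three applications.

**COROLLARY 4.1.** *Let $M$ and $q$ be rational, and let $f$ be efficiently computable. Suppose that there is a matrix $X$ for which both $X$ and $XM$ are dominant. Then the solution of NCP($F$) can be approximated within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. The matrix $X$ need not be given.*

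*Proof.* By homogeneity, we may require each dominance inequality for $X$ and $XM$ to hold with margin at least one. A rational $X$ can then be found by linear programming.

Any matrix with columns of the form (2.7) becomes dominant after multiplication by $X$ on the left. Since $\det X>0$, all such matrices have positive determinant. In particular, $M$ is a $P$-matrix. Multiplying the table (2.6) by $X$ gives a dominant table with the same zero. Apply Theorem 4.1, Lemma 2.1, and Proposition 2.3. $\square$

Diagonal matrices $X$ give the $H$-matrices with positive diagonal, which are the matrices considered in [1]. General $X$ also covers the transposes of hidden Minkowski matrices [23]. Matrix classes defined by such hidden dominance were studied by Morris and Namiki [22].

**COROLLARY 4.2.** *Let $G:[0,1]^n\to[0,1]^n$ have the form $G(x)=\sum_jG_j(x_j)$, and suppose that*

$$\|G(x)-G(y)\|_1\le\|x-y\|_1\qquad\text{for all } x,y.$$

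*For $0<\epsilon\le1$, a point with $\|x-G(x)\|_1\le\epsilon$ can be found with $O(n^2\log(2n/\epsilon))$ evaluations of $G$ and $O(n^5\log^2(2n/\epsilon))$ arithmetic operations. If $G$ takes rational values at rational points and can be evaluated there in polynomial time, the algorithm runs in polynomial time.*

*Proof.* We may take $G_j(s)=G(se_j)-(1-1/n)G(0)$, so evaluations of $G$ suffice. Extend each $G_j$ constantly on both sides of $[0,1]$. Let $N$ be the least power of two with $N\ge2+2n/\epsilon$, and put $h=1/(N-2)$. Define

$$\Phi_j(k)=(1+h)s\,e_j-G_j(s),\qquad s=h(k-1).$$

Every increment of column $j$ equals $(1+h)he_j-v$ for some $v$ with $\|v\|_1\le h$. So the table is dominant.

Theorem 4.1 gives $x=h(z^*-e)$ with $(1+h)x=G^h(x)$, where $G^h$ is the separable interpolant of $G$. Its terms are constant on both sides of $[0,1]$. Each value of $G^h$ is a convex combination of the values of $G$ at the vertices of a grid cube in $[0,1]^n$. Hence $x\in[0,1]^n$, and

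$$\|x-G(x)\|_1\le h\|x\|_1+\|G^h(x)-G(x)\|_1\le2nh\le\epsilon.\qquad\square$$

Our last application generalizes Example 2. A *routing network* has $n$ nodes, and node $j$ initially holds $b_j$ tokens. Each node has a list of $R\ge1$ instructions, each of which is either "go to node $i$" or "leave the network." The $k$th token to visit a node follows its $k$th instruction, or leaves if $k>R$. All tokens move once per time step, and an initial position counts as a visit.

Let $g_{ij}(k)$ be the number of instructions "go to node $i$" among the first $\min\{k,R\}$ instructions of node $j$. The numbers $R$ and $b_j$ are written in binary, and the lists are specified through the functions $g_{ij}$.

**THEOREM 4.2.** *If the functions $g_{ij}$ can be evaluated in polynomial time, then the exact total number of visits to every node of the routing network can be computed in polynomial time.*

*Proof.* We pass to a discounted $\ell_1$-contraction, following the idea of Haslebacher [15]. Interpolate the $g_{ij}$ linearly between the integers, and set

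$$G_i(x)=b_i+\sum_jg_{ij}(x_j),\qquad Q=\|b\|_1+nR .$$

The map $G$ is separable and order preserving on $\Re^n_+$, with $G(x)\ge0$ and $\|G(x)\|_1\le Q$. It is $\ell_1$-nonexpansive, because the increments of the $g_{ij}$ are nonnegative and

$$\sum_i\big(g_{ij}(k+1)-g_{ij}(k)\big)\le1 .$$

Let $x^t$ count the visits at times $0,\dots,t-1$. Then $x^0=0$ and $x^{t+1}=G(x^t)$. These integer vectors are nondecreasing, and their $\ell_1$-norms are at most $Q$. Once two consecutive vectors agree, the sequence is constant. Hence the vector of total visit counts is $x^*=x^Q$.

Put $\gamma=1-1/(4Q^2)$, and let $\bar x$ be the fixed point of the contraction $\gamma G$. The iterates $y^0=0$, $y^{t+1}=\gamma G(y^t)$ increase to $\bar x$ and satisfy $y^t\le x^t$. Thus $y^Q\le\bar x\le x^*$. Furthermore,

$$\|x^{t+1}-y^{t+1}\|_1\le\|x^t-y^t\|_1+(1-\gamma)Q .$$

It follows that

$$\|x^*-\bar x\|_1\le\|x^Q-y^Q\|_1\le(1-\gamma)Q^2=\tfrac14 .$$

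Apply Corollary 4.2 to the map $x\mapsto\gamma G(Qx)/Q$, with accuracy $(1-\gamma)/(8Q)$. In polynomial time, this gives a vector $y$ with $\|y-\gamma G(y)\|_1\le(1-\gamma)/8$. The contraction property implies $\|y-\bar x\|_1\le1/8$. So $\|y-x^*\|_1\le3/8$, and rounding each coordinate of $y$ to the nearest integer gives $x^*$. $\square$

**COROLLARY 4.3.** *ARRIVAL can be decided in deterministic polynomial time. When the train arrives, the number of times it uses each edge can also be computed in polynomial time.*

*Proof.* Call a vertex terminal if it is the destination or if no directed path leads from it to the destination. Stop the train at its first terminal vertex. The answer is positive exactly when that vertex is the destination. We may assume that the origin is not terminal. Let $n$ be the number of nonterminal vertices.

The train does stop. Otherwise some nonterminal vertex would be visited infinitely often, and so would both its successors. Following a path to the destination gives a contradiction.

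Let $x_j^*$ be the number of visits to $j$. If $i$ is a successor of a nonterminal vertex $j$, then $\lfloor x_j^*/2\rfloor\le x_i^*$, and hence $x_j^*\le2x_i^*+1$. The destination is visited at most once. Every nonterminal vertex has a path to it of length at most $n$ through nonterminal vertices. Therefore $x_j^*<2^{n+1}$.

Form a routing network on the nonterminal vertices, with one token at the origin and $R=2^{n+1}$. The instructions of $j$ alternate between $\sigma_0(j)$ and $\sigma_1(j)$, and a terminal successor means "leave." For $k\le R$, each $g_{ij}(k)$ is one of $0$, $\lceil k/2\rceil$, $\lfloor k/2\rfloor$, and $k$.

Theorem 4.2 computes $x^*$ in polynomial time. The two edges out of $j$ are used $\lceil x_j^*/2\rceil$ and $\lfloor x_j^*/2\rfloor$ times. These counts show whether an edge into the destination is used. $\square$

## 5. Conclusions

We have given a bisection method for separable equations with positively oriented increments. It has three main consequences.

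1. For $P$-matrix complementarity problems, an arbitrary efficiently computable, continuous, separable, nondecreasing term can be handled by polynomially many P-LCPs. The number of evaluations does not depend on the smoothness of that term.
2. For fixed rational $p$, the non-Lipschitzian $P_0$ problem of [26] is equivalent to the P-LCP, under reductions polynomial in the input and output lengths.
3. Under strict column diagonal dominance, no LCP oracle is needed. This gives polynomial algorithms for approximate fixed points of separable $\ell_1$-nonexpansive maps, for routing networks, and for ARRIVAL.

The proof of Lemma 3.1 uses separability in an essential way, so the results do not cover general $P$-functions or general contractions. The bounds are worst-case bounds, and we have not tested the method numerically.
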